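# The Price of Distrust: Buying Private Data When the Payer Sees the Payments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A principal who is not trusted with private data can collect it through randomized response, or she can try to replace the trusted curator by cryptography. We determine how much the second route can save. Individuals are risk neutral, their data is unverifiable and has a known prior on a finite alphabet, and each bears a convex cost $g(\epsilon)$ for the level $\epsilon$ of pure differential privacy that her own behavior produces. Payments are nonnegative, and the principal sees what she pays. We show that in every Nash equilibrium of every protocol, an individual at level $\epsilon$ receives at least $e^{-\epsilon}g'(\epsilon)/\rho$ in expectation, where $\rho$ measures how much the other individuals' data says about hers. For conditionally i.i.d. data, a mechanism based on ideal secure computation runs any $\epsilon$-differentially private algorithm at this price, asymptotically, as $\epsilon\to0$ and $N\epsilon\to\infty$, where $N$ is the population size.**

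**For conditionally i.i.d. data, an unlimited population and costs that are quadratic near zero, we obtain an exact formula for the minimum total payment in the high-privacy limit, for every statistical task with bounded loss. For estimating a proportion to within $\alpha$ under a prior with a density, we find the order of the minimum payment for every convex cost, with no restriction on the levels. With linear costs it is $\Theta(\alpha^{-2})$, so no protocol beats randomized response by more than a constant factor. With quadratic costs it is $\Theta(\alpha^{-1})$, and we determine the leading constant. If payments could be hidden from the payer, the two answers would be $\Theta(\alpha^{-1})$ and zero.**

## I. Introduction

Individuals who do not trust a data collector can protect themselves by adding noise before they report. Wang, Ying and Zhang [1] treated this noise as a strategic choice. In their model a *principal* pays for reports that she cannot verify, and each individual weighs the payment against a cost for the level of differential privacy [3] of her own strategy. They constructed payments under which randomized response [4] with a prescribed level is a Nash equilibrium.

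Local noise is only one answer to distrust. Secure multiparty computation [5], [6] and anonymous channels [7] can give the accuracy of a trusted curator without anyone seeing the data, and a trusted curator can buy an accurate estimate very cheaply [8]. This suggests that the high cost of local collection is a matter of technology. Can a better protocol remove it? What is the least that an untrusted principal must pay, if she may use any protocol at all?

A market differs from a computation in one respect: the payer knows whom she pays and how much. The payments therefore have to be differentially private too. An individual at a small level $\epsilon$ can then change her expected payment by only about an $\epsilon$ fraction, whereas ignoring her data saves her the whole privacy cost $g(\epsilon)$. She must be paid on the order of $g(\epsilon)/\epsilon$, however well her input is encrypted.

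In this paper, we turn this observation into a characterization. We keep the preferences of [1]: pure differential privacy, a convex cost, risk neutrality and nonnegative payments. We allow any finite alphabet, any known joint distribution of the data and any protocol. We first design a mechanism in which an ideal secure computation either runs a given private algorithm or privately audits one individual against her peers (Theorem 1). We then prove a lower bound that holds in every protocol (Theorem 2). For conditionally i.i.d. data, small $\epsilon$ and large $N\epsilon$, the two meet at a single price per individual: the marginal cost $g'(\epsilon)$ divided by the total variation radius of the set of possible data distributions. Cryptography thus cannot lower the price of a privacy level in this regime. What it can lower is the level that the principal needs to buy.

For conditionally i.i.d. data and an unlimited population, this leads to an exact formula for the minimum payment for any task with bounded loss, in the limit of small levels and when $g'(x)/x$ has a finite limit at zero (Theorem 3). For estimating a proportion under a prior with a density, we treat all convex costs and all levels, and compare the result with local collection and with hidden payments (Theorem 4). As in [1], our upper bounds assert that a good equilibrium exists. They do not assert that it is unique.

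## II. Related Work

The closest work is [1] and its sequel [2]. The sequel bounds the minimum payment for level $\epsilon$, tightly for large populations, when reports are local and both the signals and the underlying state are binary. The lower bounds in both papers come from the first-order condition for the noise level of randomized response. We use the same type of condition, applied to a deviation that is available in every protocol. That a bound on liability forces a rent determined by marginal cost is also familiar from contract theory [16].

Ghosh, Ligett, Roth and Schoenebeck [8] buy unverifiable bits through a trusted curator. With the smaller privacy costs proposed in [11], their total payment tends to zero. They keep each individual's payment hidden from the observer, reasoning that a payment which is private in the standard sense cannot reward truthful reporting. In the cost model of [1], our results show that it can, and they determine the extra expense. Our hidden-payment benchmark is a simple analogue of their result.

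Ghosh and Roth [9] and Nissim, Vadhan and Xiao [10] consider verifiable data and privacy valuations that are themselves private. Observable payments already play a role in the impossibility result of [9]. Fallah et al. [12] compare central and local mechanisms in which the noise levels are enforced. Hong and Duan [13] price unverified noise in federated learning. Bassily et al. [14] let individuals choose their noise under several observation models, with accuracy as the reward. To our knowledge, none of this work gives a payment bound for unverifiable data that holds over all protocols.

Our audit is a form of peer prediction [15]. The stability condition in Section V is the metric form of differential privacy [17]. The statistical gap between local and central privacy is well known [18], [19], and we use the standard arguments for it in Theorem 4.

## III. Model

There are $N$ individuals, called players. Player $i$ holds $S_i$ in a finite set $\mathcal S$, and the joint distribution of $S=(S_1,\dots,S_N)$ is common knowledge. We write $\Delta$ for the set of distributions on $\mathcal S$ and $d$ for total variation distance. For $P,P'\in\Delta$ and $y\in\mathbb R^{\mathcal S}$, we will often use

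$$\langle P-P',y\rangle\le d(P,P')\,(\max y-\min y).\tag{1}$$

**Definition 1.** A *protocol* consists of a set of plans for each player and a map from profiles of plans to distributions of the principal's *view* $W$. The principal's decision and the payments $R_i\ge0$ are functions of $W$. A *strategy* $\sigma_i$ assigns a distribution over plans to each value of $S_i$.

A plan describes everything a player does, including whether she takes part and how she responds to messages. The definition therefore covers interaction, shufflers, secure aggregation and trusted hardware. Its substantive restriction is that the payments are part of the view. A protocol is *local* if each plan is a single message and $W$ is the list of messages, as in [1].

**Definition 2.** The *privacy level* $\zeta_i(\sigma)$ of player $i$ is the least $\xi\in[0,\infty]$ such that

$$\mathbb P_\sigma(W\in\mathcal E\mid S=s)\le e^{\xi}\,\mathbb P_\sigma(W\in\mathcal E\mid S=s')$$

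for all events $\mathcal E$ and all $s,s'\in\mathcal S^N$ that differ only in coordinate $i$.

Here conditioning on $S=s$ means running the strategies on input $s$. For local protocols this is the level used in [1]. The cost function $g$ is convex and continuously differentiable, with $g(0)=0$, $g(x)>0$ for $x>0$, and $g(\infty)=\infty$.

**Definition 3.** A profile $\sigma$ is a *Nash equilibrium* if each $\sigma_i$ maximizes $\mathbb E[R_i]-g(\zeta_i)$ given $\sigma_{-i}$.

We consider equilibria with finite expected payments $V_i=\mathbb E[R_i]$. A player who ignores her data has level zero and nonnegative utility. Hence $V_i\ge g(\zeta_i)$ in equilibrium, and all levels are finite.

The next quantity takes the place of the covariance $D$ in [1]. Let $J$ be a set of players other than $i$, and let $m$ be a positive function of $S_{-i}$. Let $\mathbb P^m$ be the distribution of $S$ reweighted in proportion to $m$, and put

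$$w_t=\mathbb P^m(S_J=t),\qquad \pi_t=\mathbb P^m(S_i=\cdot\mid S_J=t).$$

**Definition 4.** The *dispersion* of player $i$ is

$$\rho_i(m,J)=\min_{\lambda\in\Delta}\sum_t w_t\,d(\pi_t,\lambda).\tag{2}$$

We write $\rho_i(m)$ when $J$ contains all other players, and $\rho_i$ when in addition $m\equiv1$.

Dispersions lie in $[0,1]$, and $\rho_i(m)=0$ exactly when $S_i$ is independent of $S_{-i}$.

## IV. A Secure Payment Mechanism for Quality Control

Fix $\epsilon>0$, an $\epsilon$-differentially private algorithm $\mathcal A$ on $\mathcal S^N$, and an audit probability $q\in(0,1)$. For each $i$, split the other players into two sets $J_i$ and $K_i$. Choose a positive weight $m_i$ on $\mathcal S^{K_i}$ that changes by a factor of at most $e^\epsilon$ when one argument changes. We assume $\tilde\rho_i:=\rho_i(m_i,J_i)>0$. The simplest choice is $K_i=\emptyset$ and $m_i\equiv1$.

*The secure payment mechanism:*

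1) Each player hands an input $X_i\in\mathcal S\cup\{\perp\}$ to a secure computation. An abstention $\perp$ is read as a fixed symbol of $\mathcal S$, except that the abstaining player cannot be paid.
2) With probability $1-q$, the principal receives $\mathcal A(X)$ and pays nothing.
3) Otherwise a player $i$ is drawn uniformly. The principal receives the index $i$ and a bit that equals one with probability
$$\frac{m_i(X_{K_i})\;y_i(X_i,X_{J_i})}{2e^\epsilon\max m_i}.\tag{3}$$
If the bit equals one, she pays player $i$ the prize $\Pi_i$.

### A. Payment Parameterization

The score $y_i$ is built from the following lemma, applied to the $w_t$ and $\pi_t$ that define $\tilde\rho_i$.

**Lemma 1.** *There are a minimizer $\lambda\in\Delta$ of (2), vectors $h_t\in[0,1]^{\mathcal S}$ and a number $\beta$ such that:*

- *if $w_t>0$, then $h_t(z)=1$ where $\pi_t(z)>\lambda(z)$, and $h_t(z)=0$ where $\pi_t(z)<\lambda(z)$;*
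- *$\sum_t w_th_t(z)=\beta$ for every $z\in\mathcal S$.*

*Proof.* See Appendix A. □

We set $y_i(\perp,t)=0$ and, for $z\in\mathcal S$,

$$y_i(z,t)=1+(e^\epsilon-1)h_t(z),\qquad 
\Pi_i=\frac{2Ne^\epsilon}{q}\cdot\frac{\max m_i}{\mathbb E[m_i(S_{K_i})]}\cdot\frac{g'(\epsilon)}{\tilde\rho_i}.\tag{4}$$

A player is slightly more likely to win when her input is one that her references make unusually likely. The second property in Lemma 1 gives all constant inputs the same expected score. The weight $m_i$ concentrates the prize on populations in which the references are most informative. Since $J_i$ and $K_i$ are disjoint, each player affects only one factor in (3).

### B. Nash Equilibrium

**Theorem 1.** *Truthful input is a Nash equilibrium of the secure payment mechanism. In this equilibrium every player has level exactly $\epsilon$, and*

$$V_i\le e^\epsilon g'(\epsilon)/\tilde\rho_i .$$

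*Truthful input remains an equilibrium if each player has her own cost function $g_i$ with $g_i'(\epsilon)\le g'(\epsilon)$.*

*Proof.* See Appendix A. □

The principal thus needs only an upper bound on marginal costs. The equilibrium need not be strict. With $m_i\equiv1$, the prize is $2N/q$ times the stated bound on $V_i$, and at most one prize is paid.

Steps 1–3 describe an ideal computation. Suppose that it has finitely many outputs and rational probabilities, and that $N\ge4$. The players can then evaluate it themselves over private channels with the protocol of [6], which is perfectly secure against fewer than $N/3$ deviating parties. Under honest play the principal learns only the output. A unilateral deviation affects the output as a change of input would, and any additional leakage can only raise the deviator's level. In this case Theorem 1 needs no trusted party. We make no claim about computational efficiency.

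### C. Estimation Accuracy

Consider the objective of [1], in which the $S_i$ are bits and the principal wants $\bar S=\frac1N\sum_iS_i$.

**Corollary 1.** *Suppose that no $S_i$ is independent of $S_{-i}$. Let $\alpha>0$, $0<\delta<1$ and $\epsilon=\ln(2/\delta)/(\alpha N)$. There is an equilibrium in which $\bar S$ is estimated to within $\alpha$ with probability at least $1-\delta$, and the total expected payment is at most $e^\epsilon g'(\epsilon)\sum_i1/\rho_i$. If two bits $S_i,S_j$ have covariance $D$, then $\rho_i\ge|D|$.*

*Proof.* Take $K_i=\emptyset$, $m_i\equiv1$ and $q=\delta/2$. Let $\mathcal A$ add Laplace noise of scale $1/(N\epsilon)$ to the mean. The noise exceeds $\alpha$ in absolute value with probability $\delta/2$. For the last claim, put $p=\mathbb P(S_i=1\mid S_{-i})$. For every constant $\lambda$ we have $D=\mathbb E[(p-\lambda)(S_j-\mathbb ES_j)]$, so $|D|\le\mathbb E|p-\lambda|$. □

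For $g(x)=cx^2$ and a symmetric prior with $D\ne0$, the total is at most $2ce^\epsilon\ln(2/\delta)/(\alpha|D|)$. The corollary also covers dependent bits with $D=0$, such as a uniformly random string of even parity.

## V. Optimality over All Protocols

### A. The Price of a Privacy Level

**Theorem 2.** *Consider any Nash equilibrium of any protocol, with levels $\epsilon_1,\dots,\epsilon_N$, and a player $i$ with $\epsilon_i>0$. There is a positive function $m$ of $S_{-i}$, changing by a factor of at most $e^{\epsilon_j}$ in each coordinate $j$, such that $\rho_i(m)>0$ and*

$$V_i\ \ge\ g'(\epsilon_i)\left(1-e^{-\epsilon_i}+\frac{e^{-\epsilon_i}}{\rho_i(m)}\right).\tag{5}$$

*In particular, $V_i\ge g'(\epsilon_i)$.*

*Proof.* See Appendix B. □

Consequently, no protocol can buy anything from a player whose data is independent of the others' data.

From now on the data is *conditionally i.i.d.*: a distribution $P\in\Delta$ is drawn from a prior $\mu$ that is not a point mass, and the $S_i$ are independent samples from $P$. Define the radius

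$$\rho_\infty=\min_{\lambda\in\Delta}\ \max_{P\in\operatorname{supp}\mu}d(P,\lambda).$$

**Corollary 2.** *In every equilibrium of every protocol, a player at level $\epsilon>0$ has $V_i\ge e^{-\epsilon}g'(\epsilon)/\rho_\infty$. Conversely, for every $\eta>0$ there is $C=C(\mu,\eta)$ with the following property. If $N\ge C$ and $N\epsilon\ge C$, then for any $\epsilon$-differentially private $\mathcal A$ and any $q$, the secure payment mechanism can be set up with $V_i\le(1+\eta)e^{\epsilon}g'(\epsilon)/\rho_\infty$ for all $i$.*

*Proof.* See Appendix C. □

For small $\epsilon$ and large $N\epsilon$, the price is therefore $g'(\epsilon)/\rho_\infty$, whichever algorithm is run. In the binary model of [2], this agrees with the small-$\epsilon$ behavior of the price found there for local reports.

### B. Minimum Payment for an Arbitrary Task

A *task* consists of a decision set, a loss $\ell(P,\text{decision})\in[0,1]$ and a target $\delta$. It is solved if the expected loss, averaged over $P\sim\mu$, is less than $\delta$. Let $B(\bar\epsilon)$ be the infimum of $\sum_iV_i$ over all $N$, all protocols and all equilibria that solve the task with every level at most $\bar\epsilon$.

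Call $f:\Delta\to[0,\infty)$ *$L$-stable* if $f(P)\le e^{L\,d(P,P')}f(P')$ for all $P,P'$. A randomized rule mapping $P$ to a decision is $L$-stable if the probability of each set of decisions is $L$-stable. Define

$$L^*=\inf\{L:\text{some $L$-stable rule solves the task}\},$$

$$\rho[m]=\min_{\lambda\in\Delta}\frac{\mathbb E[m(P)\,d(P,\lambda)]}{\mathbb E[m(P)]},\qquad 
\rho(L)=\sup\{\rho[m]:m>0\text{ is $L$-stable}\}.$$

Neither $L^*$ nor $\rho(L)$ refers to players, protocols or incentives. The function $\rho(L)$ is positive and nondecreasing, and it tends to $\rho_\infty$ as $L\to\infty$ (Lemma 3).

**Theorem 3.** *Suppose that $L^*<\infty$ and that $g'(x)/x\to\gamma<\infty$ as $x\downarrow0$. Put*

$$\Phi=\inf_{L\ge L^*}\frac{L}{\rho(L)},\qquad \kappa(\bar\epsilon)=\inf_{0<x\le\bar\epsilon}\frac{g'(x)}{e^x(e^x-1)}.$$

*Then $\kappa(\bar\epsilon)\Phi\le B(\bar\epsilon)\le\gamma\Phi$ for every $\bar\epsilon\in(0,\infty]$. In particular,*

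$$\lim_{\bar\epsilon\to0}B(\bar\epsilon)=\gamma\,\inf_{L\ge L^*}\frac{L}{\rho(L)}.\tag{6}$$

*Proof.* See Appendix C. □

For $g(x)=cx^2$, the theorem places $B(\bar\epsilon)$ between $2ce^{-2\bar\epsilon}\Phi$ and $2c\Phi$. For $g(x)=c(e^x-1)^2$, it gives $B(\bar\epsilon)=2c\Phi$ exactly, even with no cap on the levels. For a fixed prior and tasks with large $L^*$, formula (6) is asymptotic to $\gamma L^*/\rho_\infty$. The preferences, the task and the prior then each contribute one factor. Approaching the infimum may require a large population and rare, large prizes.

### C. The Price of Distrust

Let $\mathcal S=\{0,1\}$. Suppose that $\theta=P(1)$ has a density, and let $\omega$ be the distance between the endpoints of its support. Fix $0<\delta<1/2$. The principal needs an estimate $\hat\theta$ with $\mathbb P(|\hat\theta-\theta|\le\alpha)\ge1-\delta$.

We compare three infima of the total expected payment. In each, $N$ and the levels are unrestricted.

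- $B_{\rm vis}$ is taken over all protocols.
- $B_{\rm loc}$ is taken over local protocols.
- $B_{\rm hid}$ is taken over a relaxed class in which the payments are left out of the view.

**Theorem 4.** *As $\alpha\to0$, the following statements hold. The implied constants may depend on $\mu$ and $\delta$, and the one in the upper bound of (c) also on $g$.*

*(a) For every cost function, $B_{\rm vis}=\Theta\big(\alpha^{-1}\inf_{0<x\le\alpha}g'(x)/x\big)$.*

*(b) For $g(x)=cx^2$,*
$$B_{\rm vis}=(1+o(1))\,\frac{4c\ln(1/\delta)}{\omega\,\alpha}.$$

*(c) $B_{\rm loc}=\Omega\big(\alpha^{-2}\inf_{0<x\le1}g'(x)/x^2\big)$ and $B_{\rm loc}=O(\alpha^{-2})$.*

*(d) $B_{\rm hid}=\Theta(g'(0)/\alpha)$.*

*Proof.* See Appendix D. □

For power costs the theorem gives the following orders.

| Cost $g(x)$ | Payments hidden | Payments visible, any protocol | Local |
|---|---|---|---|
| $cx$ | $\alpha^{-1}$ | $\alpha^{-2}$ | $\alpha^{-2}$ |
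| $cx^p$, $1<p<2$ | $0$ | $\alpha^{p-3}$ | $\alpha^{-2}$ |
| $cx^2$ | $0$ | $\alpha^{-1}$ | $\alpha^{-2}$ |

With the linear costs of [9], the mechanism of [1] is optimal among all protocols up to a constant factor. The entire order-of-magnitude advantage of a trusted curator then comes from the secrecy of the payments. With quadratic costs, secure computation reduces the budget to the order of its square root, but it cannot make the budget vanish.

## VI. Conclusion

We have studied the purchase of unverifiable private data by a principal who may use any protocol but sees her own payments. She must pay each individual at least the marginal cost of privacy, and for conditionally i.i.d. data a private audit attains the optimal price asymptotically. This determines the minimum payment for any bounded-loss task in the high-privacy limit when the cost is quadratic near zero, and its order for estimating a proportion under any convex cost. The exact price at large privacy levels remains open. So does the question of whether the optimum can be reached with a single round of anonymous messages.

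## Appendix A

*Proof of Lemma 1.* On the hyperplane $\sum_z\lambda(z)=1$, consider the convex function

$$F(\lambda)=\sum_tw_t\sum_z(\pi_t(z)-\lambda(z))_+ .$$

On $\Delta$ it equals the objective in (2). If $\lambda(z)<0$, raise this coordinate to zero and lower positive coordinates by the same total amount, keeping them nonnegative. The first step decreases $F$ by that amount, and the second increases it by at most that amount. So $F$ attains its minimum over the hyperplane at some $\lambda\in\Delta$.

At this point, some subgradient of $F$ is a multiple of the all-ones vector. The subgradients of $F$ are exactly the vectors $-\sum_tw_th_t$ with $h_t$ satisfying the first property. This gives the second property. For $w_t=0$ we take $h_t=0$. □

*Proof of Theorem 1.* We first compute the levels under truthful input. The choice between steps 2 and 3 and the audited index are independent of the data, so each case can be checked separately. Step 2 is $\epsilon$-differentially private by assumption.

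In step 3, the probability (3) is at most $1/2$. A change in one input multiplies it by at most $e^\epsilon$, because $y_i\in[1,e^\epsilon]$ and the input enters only one of $m_i$ and $y_i$. For two such probabilities $p,p'$,

$$\frac{1-p}{1-p'}\le\frac{1-e^{-\epsilon}p'}{1-p'}\le2-e^{-\epsilon}\le e^\epsilon .$$

Thus all levels are at most $\epsilon$. Since $\tilde\rho_i>0$, some $t$ with $w_t>0$ has $\pi_t\neq\lambda$. For this $t$ the vector $h_t$ takes both values $0$ and $1$, so player $i$ has level exactly $\epsilon$.

Now let player $i$ use any strategy, with finite level $\xi$, while the others are truthful. Put

$$\bar y_t(s)=\mathbb E[y_i(X_i,t)\mid S_i=s]\in[0,e^\epsilon].$$

Applying Definition 2 to the event that $i$ is audited and wins gives $\bar y_t(s)\le e^\xi\bar y_t(s')$ for all $s,s',t$. Hence

$$\max\bar y_t-\min\bar y_t\le e^\epsilon(1-e^{-\xi}).$$

Let $C_0=1+(e^\epsilon-1)\beta$. Lemma 1 gives $\sum_tw_t\bar y_t(s)\le C_0$ for every $s$, with equality if she never abstains. By (3), (4) and (1), her expected payment is

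$$\begin{aligned}
\frac{g'(\epsilon)}{\tilde\rho_i}\sum_tw_t\langle\pi_t,\bar y_t\rangle
&=\frac{g'(\epsilon)}{\tilde\rho_i}\sum_tw_t\big(\langle\lambda,\bar y_t\rangle+\langle\pi_t-\lambda,\bar y_t\rangle\big)\\
&\le\frac{g'(\epsilon)}{\tilde\rho_i}\,C_0+g'(\epsilon)\,e^\epsilon(1-e^{-\xi}).
\end{aligned}\tag{7}$$

For truthful input, (7) holds with equality and $\xi=\epsilon$, because $\langle\pi_t-\lambda,h_t\rangle=d(\pi_t,\lambda)$. The deviation therefore raises her payment by at most

$$g'(\epsilon)(1-e^{\epsilon-\xi})\le g'(\epsilon)(\xi-\epsilon)\le g(\xi)-g(\epsilon).$$

This proves the equilibrium property. The bound on $V_i$ follows from $\bar y_t\le e^\epsilon$.

Finally, let her cost be $g_i$ with $g_i'(\epsilon)\le g'(\epsilon)$. If $\xi<\epsilon$, then

$$g'(\epsilon)(\xi-\epsilon)\le g_i'(\epsilon)(\xi-\epsilon)\le g_i(\xi)-g_i(\epsilon),$$

so the deviation does not help. If $\xi\ge\epsilon$, it suffices to show that no deviation raises her payment. Replacing $\perp$ by a symbol cannot lower the payment. After this replacement $\bar y_t$ takes values in $[1,e^\epsilon]$, and the calculation in (7) bounds the payment by the truthful one. □

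## Appendix B

*Proof of Theorem 2.* Write $\epsilon=\epsilon_i$, and define

$$r(z,t)=\mathbb E[R_i\mid S_i=z,\,S_{-i}=t].$$

Since $R_i$ is a nonnegative function of the view, $r$ changes by a factor of at most $e^{\epsilon_j}$ in each coordinate $j$. As $g(\epsilon)\le V_i<\infty$, it follows that $r$ is positive and finite everywhere. Put $m(t)=\min_zr(z,t)$. This function has the required bounds in each coordinate, and

$$r(z,t)=m(t)\big(1+(e^\epsilon-1)h_t(z)\big)\quad\text{for some }h_t\in[0,1]^{\mathcal S}.$$

Let $\lambda$ attain $\rho_i(m)$. Here $\pi_t$ is the ordinary conditional distribution of $S_i$ given $S_{-i}=t$. Consider the following deviation. With probability $\eta$, player $i$ replaces her datum by an independent sample from $\lambda$. She then follows her equilibrium strategy.

*Effect on her level.* Fix $t$ and an event. Let $p(z)$ be its equilibrium probability on input $(z,t)$, and put $p_0=\min_z p(z)$. After the deviation its probability is $(1-\eta)p(z)+\eta\langle\lambda,p\rangle$. If $p_0=0$, then $p\equiv0$. Otherwise, since $p(z)\le e^\epsilon p_0$ and $\langle\lambda,p\rangle\ge p_0$, the ratio of any two of the new probabilities is at most

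$$\frac{(1-\eta)e^\epsilon p_0+\eta\langle\lambda,p\rangle}{(1-\eta)p_0+\eta\langle\lambda,p\rangle}\le(1-\eta)e^\epsilon+\eta .$$

*Effect on her payment.* Write $T=S_{-i}$. Her expected payment falls by $\eta\Lambda$, where

$$\Lambda=(e^\epsilon-1)\,\mathbb E\big[m(T)\langle\pi_T-\lambda,h_T\rangle\big]\le(e^\epsilon-1)\,\rho_i(m)\,\mathbb E[m(T)].\tag{8}$$

The equilibrium condition gives

$$\eta\Lambda\ge g(\epsilon)-g\big(\ln((1-\eta)e^\epsilon+\eta)\big).$$

Dividing by $\eta$ and letting $\eta\downarrow0$ yields $\Lambda\ge(1-e^{-\epsilon})g'(\epsilon)>0$. By (8), $\rho_i(m)>0$ and

$$\mathbb E[m(T)]\ge e^{-\epsilon}g'(\epsilon)/\rho_i(m).$$

Finally, $\langle\lambda,h_t\rangle\ge0$ implies $V_i\ge\mathbb E[m(T)]+\Lambda$, which gives (5). The last claim follows from $\rho_i(m)\le1$. □

## Appendix C

**Lemma 2.** *Let $f\ge0$ on $\mathcal S^N$ change by a factor of at most $e^{\epsilon_j}$ in coordinate $j$, and let the coordinates be independent. Changing the distribution of coordinate $j$ from $P'$ to $P$ multiplies $\mathbb Ef$ by at most $\exp((e^{\epsilon_j}-1)d(P,P'))$. In particular, the mean of $f$ under i.i.d. sampling from $P$ is $L$-stable with $L=\sum_j(e^{\epsilon_j}-1)$.*

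*Proof.* Averaging over the other coordinates gives $y\in\mathbb R^{\mathcal S}$ with $\max y\le e^{\epsilon_j}\min y$. By (1),

$$\langle P,y\rangle\le\big(1+(e^{\epsilon_j}-1)d(P,P')\big)\langle P',y\rangle .$$

For the last claim, change the coordinates one at a time. □

**Lemma 3.** *For conditionally i.i.d. data the following hold.*

*(i) The function $m$ in Theorem 2 satisfies $\rho_i(m)\le\rho(L)$, where $L=\sum_j(e^{\epsilon_j}-1)$.*

*(ii) Let $m>0$ be $L$-stable and let $\eta>0$. There is $n_0$ such that for all large $n$, sets with $|J_i|=n_0$ and $|K_i|=n$ give $\rho_i(m_i,J_i)\ge\rho[m]-\eta$. Here $m_i=m(\hat P)$, and $\hat P$ is the empirical distribution on $K_i$. This weight changes by a factor of at most $e^{L/n}$ in each coordinate.*

*(iii) $0<\rho(0)\le\rho(L)\le\rho_\infty$, and $\rho(L)\to\rho_\infty$ as $L\to\infty$.*

*Proof.* (i) By Lemma 2, $\bar m(P)=\mathbb E[m(S_{-i})\mid P]$ is $L$-stable. With $T=S_{-i}$ we have $\pi_T=\mathbb E[P\mid T]$. Convexity then gives, for every $\lambda$,

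$$\mathbb E[m(T)\,d(\pi_T,\lambda)]\le\mathbb E[\bar m(P)\,d(P,\lambda)].$$

Since $\mathbb Em=\mathbb E\bar m$, we get $\rho_i(m)\le\rho[\bar m]\le\rho(L)$.

(ii) One input moves $\hat P$ by at most $1/n$, which proves the last sentence. Write $\|v\|=\frac12\sum_z|v(z)|$. By conditional independence,

$$\rho_i(m_i,J_i)=\min_{\lambda\in\Delta}\frac{\mathbb E\big\|\mathbb E[m(\hat P)(P-\lambda)\mid S_{J_i}]\big\|}{\mathbb E[m(\hat P)]}.$$

The function $m$ is bounded and continuous, so $m(\hat P)\to m(P)$ in $L^1$ as $n\to\infty$. Moreover, $P$ is determined by an infinite sample. By martingale convergence, $\mathbb E[m(P)(P-\lambda)\mid S_{J_i}]\to m(P)(P-\lambda)$ in $L^1$ as $n_0\to\infty$. Both limits are uniform in $\lambda$, so the displayed quantity tends to $\rho[m]$.

(iii) The inequalities follow from the definitions and the fact that $\mu$ is not a point mass. By the minimax theorem,

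$$\rho_\infty=\max_\nu\min_\lambda\int d(P,\lambda)\,\nu(dP),$$

where $\nu$ ranges over the distributions on $\operatorname{supp}\mu$. The inner minimum is weakly continuous in $\nu$. Each $\nu$ is a weak limit of distributions with a positive Lipschitz density with respect to $\mu$: approximate it by finitely many atoms, replace the atoms by narrow bumps, and add a small constant. Every such density is $L$-stable for some $L$. □

*Proof of Corollary 2.* The lower bound follows from Theorem 2 and Lemma 3(i), (iii). For the upper bound, use Lemma 3(iii) and (ii) to choose $L$, $m$ and $n_0$ such that $\tilde\rho_i\ge\rho_\infty/(1+\eta)$ for all large $n=N-n_0-1$. If $C$ is large enough, then $n$ is large and $L/n\le\epsilon$. Theorem 1 now applies. □

*Proof of Theorem 3.* For the lower bound, take an equilibrium that solves the task with levels $\epsilon_i\le\bar\epsilon$, and put $L=\sum_i(e^{\epsilon_i}-1)$. Running it on i.i.d. samples from an arbitrary $P\in\Delta$ defines a rule that solves the task. By Lemma 2 this rule is $L$-stable, so $L\ge L^*$. Theorem 2 and Lemma 3(i) give

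$$\sum_iV_i\ \ge\sum_{i:\,\epsilon_i>0}\frac{e^{-\epsilon_i}g'(\epsilon_i)}{\rho(L)}\ \ge\ \kappa(\bar\epsilon)\frac{L}{\rho(L)}\ \ge\ \kappa(\bar\epsilon)\,\Phi .$$

For the upper bound, fix $L>L^*$, an $L$-stable rule that solves the task, a positive $L$-stable $m$, and $0<\eta<\rho[m]$. Take $n_0$ and the weights from Lemma 3(ii), and set $N=n+n_0+1$ and $\epsilon=L/n$. Let $\mathcal A$ apply the rule to the empirical distribution $\hat P_N$ of all inputs. This algorithm is $\epsilon$-differentially private.

Let $\bar\ell(P)$ be the expected loss of the rule when it is applied to $P$ itself. By stability, the expected loss of the mechanism is at most

$$q+\mathbb E\big[e^{L\,d(\hat P_N,P)}\,\bar\ell(P)\big].$$

As $n\to\infty$ this tends to $q+\mathbb E\bar\ell(P)$, which is below $\delta$ for small $q$. Also $\epsilon\le\bar\epsilon$ for large $n$. By Theorem 1, the total expected payment is at most

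$$\frac{Ne^{L/n}g'(L/n)}{\rho[m]-\eta}\ \longrightarrow\ \frac{\gamma L}{\rho[m]-\eta}.$$

Hence $B(\bar\epsilon)\le\gamma L/\rho(L)$ for every $L>L^*$. Since $\rho$ is nondecreasing, the infimum over $L>L^*$ equals $\Phi$. Finally, $\kappa(\bar\epsilon)\to\gamma$ as $\bar\epsilon\to0$, which gives (6). □

## Appendix D

We prove Theorem 4. Let $f$ be the density of $\theta$, extended by zero to the real line. For a given accurate equilibrium, let $Q_\theta$ be the distribution of the view. Constants $c_1,c_2,\dots$ are positive and depend only on $\mu$ and $\delta$.

*Two preliminary bounds.* Let $H$ be a set of players and put $L_H=\sum_{j\notin H}(e^{\epsilon_j}-1)$. For $\theta,\theta'\in[b,1-b]$ with $b>0$ and every event $\mathcal E$,

$$Q_\theta(\mathcal E)\ge e^{-L_H|\theta-\theta'|}Q_{\theta'}(\mathcal E)-C_b|\theta-\theta'|\sqrt{|H|}.\tag{9}$$

To see this, change the coordinates outside $H$ using Lemma 2, and those in $H$ using Pinsker's inequality for product Bernoulli distributions.

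Next, put $A(\theta)=Q_\theta(|\hat\theta-\theta|\le\alpha)$. The success events for $\theta$ and $\theta+3\alpha$ are disjoint, so

$$A(\theta)+A(\theta+3\alpha)\le1+d(Q_\theta,Q_{\theta+3\alpha}).$$

Translation is continuous in $L^1$. Integrating against $f$ therefore shows that the average of this distance is at least $1-2\delta-o(1)$. Choose $b$ so that $\mu$ puts mass less than $(1-2\delta)/4$ outside $[2b,1-2b]$. For all small $\alpha$, there is then $\theta$ with $\theta,\theta+3\alpha\in[b,1-b]$ and

$$d(Q_\theta,Q_{\theta+3\alpha})\ge(1-2\delta)/2.\tag{10}$$

Apply (9) with $H=\{j:\epsilon_j>\alpha\}$. Together with (10), it gives

$$|H|\ge c_1\alpha^{-2}\qquad\text{or}\qquad\sum_{j\notin H}\epsilon_j\ge c_1\alpha^{-1}.\tag{11}$$

Bounds (9)–(11) do not use the visibility of the payments.

*Proof of (a).* By Theorem 2, each player with $\epsilon_j>0$ receives at least $g'(\epsilon_j)$. In the first case of (11) the total is at least $c_1\alpha^{-1}g'(\alpha)/\alpha$. In the second it is at least $c_1\alpha^{-1}\inf_{0<x\le\alpha}g'(x)/x$. This proves the lower bound.

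For the upper bound, take any $0<x\le\alpha$, and set $\epsilon=x$ and $N=\lceil c_2/(\alpha x)\rceil$. Use the mechanism of Corollary 1 with $q=\delta/3$. The Laplace noise exceeds $\alpha/2$ with probability at most $e^{-c_2/2}$. By Hoeffding's inequality, the sampling error exceeds $\alpha/2$ with probability at most $2e^{-c_2/2}$. So the estimate is accurate for large $c_2$. Since $\rho_i\ge\operatorname{Var}\theta$, the total payment is $O(g'(x)/(\alpha x))$.

*Proof of (b).* Here $\gamma=2c$ and $\rho_\infty=\omega/2$. Adding Laplace noise of scale $1/L$ to $\theta$ is an $L$-stable rule with failure probability $e^{-L\alpha}$. Hence $L^*\le\ln(1/\delta)/\alpha$, and the upper bound follows from Theorem 3 and Lemma 3(iii).

For the lower bound, it suffices to consider accurate equilibria with total payment $O(1/\alpha)$. Let $H=\{j:\epsilon_j>\sqrt\alpha\}$. Each member of $H$ receives at least $2c\sqrt\alpha$, so $|H|=O(\alpha^{-3/2})$ and $\alpha\sqrt{|H|}\to0$. Corollary 2, applied outside $H$, gives

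$$\sum_jV_j\ge(1-o(1))\,\frac{4cL_H}{\omega}.\tag{12}$$

Let $\nu$ be the distribution of $\hat\theta-\theta$, and put $a=\alpha(1+\alpha)$. For a fixed integer $k$ and any interval $I$,

$$\begin{aligned}
\nu(I+ka)&=\int f(\theta)\,Q_\theta(\hat\theta\in\theta+ka+I)\,d\theta\\
&\ge e^{-|k|L_Ha}\,\nu(I)-o(1).
\end{aligned}$$

Here we discard a neighborhood of $\{0,1\}$ of arbitrarily small prior mass, apply (9) with $\theta'=\theta+ka$, and use continuity of translation in $L^1$.

Use this bound for $I=[0,a)$ with $k=0,\dots,n-1$, and for $I=[-a,0)$ with $k=0,\dots,-(n-1)$. The $2n$ translates are disjoint, and $\nu([-a,a))\ge1-\delta$. Thus, for every fixed $n$,

$$1\ge(1-\delta)\sum_{k=0}^{n-1}e^{-kL_Ha}-o(1).$$

Every finite limit point $x$ of $L_H\alpha$ therefore satisfies $1-e^{-x}\ge1-\delta$, that is, $x\ge\ln(1/\delta)$. Substituting in (12) completes the proof.

*Proof of (c).* In a local protocol the messages are independent given $\theta$. Consider the two parameters in (10). If $\epsilon_j\le1$, the $\chi^2$ divergence between the two distributions of message $j$ is at most $9\alpha^2(e^{\epsilon_j}-1)^2$. By data processing, it is always at most $9\alpha^2/(b(1-b))$.

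Additivity of relative entropy, Pinsker's inequality and (10) now give

$$\sum_j\min(\epsilon_j^2,1)\ge c_3\alpha^{-2}.$$

The lower bound follows from Theorem 2 and the monotonicity of $g'$.

For the upper bound we use [1, Theorem 1]. It states that, for symmetrically distributed bits with covariance $D\ne0$, randomized response at level $\epsilon$ is an equilibrium of an explicit nonnegative mechanism. For $\epsilon=1$, its payments are bounded by a constant depending only on $g$ and $D=\operatorname{Var}\theta$. With $N=O(\alpha^{-2})$ players, the debiased mean is accurate.

*Proof of (d).* We have $V_j\ge g(\epsilon_j)\ge g'(0)\epsilon_j$, and both cases of (11) give $\sum_j\epsilon_j\ge c_1/\alpha$. This proves the lower bound.

For the upper bound, take $\epsilon=x$ and $N$ as in (a). Reveal only the sum of the inputs plus Laplace noise of scale $1/\epsilon$, reading $\perp$ as $0$. Take $h$ from Lemma 1 with $m\equiv1$ and with $J$ the set of all other players. Secretly pay each participant $v\,h_{X_{-i}}(X_i)$, where $v=(e^\epsilon-1)g'(\epsilon)/\rho_i$. Truthful input has level $\epsilon$ and earns $v(\beta+\rho_i)$.

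Consider a deviation whose input is read as $1$ with probability $a_s$ when $S_i=s$, and put $\tau=|a_1-a_0|$. By Lemma 1 and (1), it earns at most $v(\beta+\rho_i\tau)$. Given the other inputs, the noisy sum exceeds $N$ with probability proportional to $1+(e^\epsilon-1)a_s$. Her level is therefore at least

$$\ln\frac{e^\epsilon}{1+(e^\epsilon-1)(1-\tau)}\ \ge\ \epsilon-(e^\epsilon-1)(1-\tau).$$

By convexity she saves at most $g'(\epsilon)(e^\epsilon-1)(1-\tau)=v\rho_i(1-\tau)$ in privacy cost, and she loses at least this much in payment. So truthful input is an equilibrium. The total payment is at most $Nv=O(g'(x)/\alpha)$, and letting $x\downarrow0$ finishes the proof. □
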